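\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\gT}{\mathbb{T}_{\mathrm{greedy}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Near-Optimal One-Shot Session Recommendation\\ with Combinatorial Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-shot session, a recommendation system repeatedly offers $k$ items to a new user of unknown type, who either picks one of them or leaves for good. The aim is to maximize the discounted length of the session. David, Di Castro and Karnin showed that Greedy Value Iteration obtains a $1-1/e$ fraction of the optimum for a smaller discount factor, minus an additive term, if the user leaves with probability at least $1/2$ in every round. We give a deterministic algorithm that obtains a $1-\eps$ fraction of the true optimum, for every discount factor up to and including $1$ and for arbitrarily small leaving probabilities. With $M$ user types and an input of $N$ bits it runs in time $C_M(N/\eps)^{O(M)}$. For fixed $M$ it is therefore fully polynomial, although both the number of actions and the session length may be exponential in $N$. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. We also remove the additive term from the guarantee for Greedy Value Iteration itself.
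\end{abstract}

\section{Introduction}

A recommendation system that meets a user for the first time must learn her tastes while she is still free to walk away. David, Di Castro and Karnin \cite{DDK} modeled this cold-start situation as a \emph{one-shot session}. The user has one of $M$ types, where $M$ is a small constant. The behavior of each type is known, but her type is not. In each round the system shows a \emph{slate} of at most $k$ items from a catalogue $L$. The user either chooses an item, which earns one unit of reward and reveals something about her type, or ends the session.

This is a Markov Decision Process (MDP) over beliefs with about $|L|^k$ actions. To avoid enumerating them, \cite{DDK} introduced Greedy Value Iteration (G-VI). Their main theorem assumes that the user continues with probability at most $1/B$, where $B\ge2$, and states that
\begin{equation}\label{eq:old}
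(\gT^t0)(c)\ \ge\ \beta\big((\T^t_{\beta\gamma}0)(c)-\Omega_{t,c}\big),\qquad \beta=1-1/e .
\end{equation}
Here $\T_{\beta\gamma}$ is the Bellman operator with the discount factor $\gamma$ replaced by $\beta\gamma$, and $\Omega_{t,c}\ge0$ depends on the instance. The bound loses in three places: the factor $\beta$, the smaller discount, and the additive term.

Our main result, Theorem~\ref{thm:main}, replaces $\beta$ by $1-\eps$, removes the other two losses, and allows every $B>1$. Its running time depends on $B$ only through the bit length of the input. Theorem~\ref{thm:hard} shows that its dependence on $M$ cannot be substantially improved. Theorem~\ref{thm:greedy} shows that \eqref{eq:old} holds for the unmodified G-VI with $\Omega_{t,c}$ deleted.

The main difficulty is that a session may last exponentially many rounds, each revealing exponentially little. An inverse-polynomial error per round, whether from rounding a belief or from choosing a slate, is then too large. We therefore measure each error against the \emph{activity} of the slate, which combines the probability of leaving with the information that the slate reveals. Once very unlikely types are discarded, a potential function bounds the total activity of any policy, however long it runs.

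\section{Related Work}

We know of no improvement of \eqref{eq:old} for slates since \cite{DDK}. The closest later work treats $k=1$. Ben-Porat et al.\ \cite{BP} solve the planning problem for two types and two items. Keinan and Ben-Porat \cite[Proposition 3.3]{KB} approximate the undiscounted optimum within an additive $\eps$, in time containing the factor $(\eps(1-p_{\max})^2)^{-(2M-2)}$, where $p_{\max}$ is the largest continuation probability. This factor can be exponential in the input length. The slate decomposition of Ie et al.\ \cite{Ie} needs the next state to depend only on the chosen item, whereas our posterior depends on the whole slate. Multi-environment MDPs also have a fixed hidden type. The algorithms of \cite{CDRS,BR} for them take an explicit list of actions, and their space bounds are at least exponential for probabilities written in binary. Discarding a type whose posterior is small is an idea from that literature.

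A single round of our problem is an assortment problem under a mixture of logit models. Such problems are NP-hard for two types \cite{RSTT}, and have fully polynomial schemes for a fixed number of types \cite{MS,DGZ}. We use their technique of guessing denominators and running a knapsack dynamic program. Our additional task is to make its error proportional to the activity.

Several other tools are borrowed. Value vectors of policies and backups at selected beliefs come from \cite{SS,PGT}. Smoothing the value of piecewise constant policies into an approximate supersolution is Krylov's method for controlled diffusions \cite{Kr,JPR}. The stability of our smoothing kernel is the one behind Follow the Perturbed Leader \cite{KV}. Merging outcomes between successive squarings is used to construct polar codes \cite{TV}, and our potential is Matusita's affinity \cite{Ma}. The analysis of G-VI builds on \cite{NWF} and, like \cite{CC}, tracks the overlap between the greedy and optimal sets.

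\section{Problem Formulation}

\subsection{Notations}

A slate is a set $w\subseteq L$ with $|w|\le k\le|L|$. A user of type $m\in[M]$ who is shown $w$ chooses $\ell\in w$ with probability $p(\ell|m,w)$, and leaves with the remaining probability. As in \cite{DDK}, items may be shown again. A choice in round $t=0,1,\dots$ earns $\gamma^t$, where $\gamma\in(0,1]$. A policy $\pi$ maps the sequence of past choices to a slate. For a prior $c\in\Delta_M$, its expected total reward is $V^\pi(c)$, and $V^*(c)=\sup_\pi V^\pi(c)$. Randomization does not increase $V^*$. Products, quotients and inequalities of vectors are coordinatewise.

\subsection{Formulating the Problem as an MDP}

Let $p(\ell|c,w)=\sum_mc(m)p(\ell|m,w)$. After the choice of $\ell$ the belief becomes $c'_\ell(m)=c(m)p(\ell|m,w)/p(\ell|c,w)$. The $Q$-function and the Bellman operator $\T=\T_\gamma$ are
\[
Q_V(w,c)=\sum_{\ell\in w}p(\ell|c,w)\big(1+\gamma V(c'_\ell)\big),\qquad (\T V)(c)=\max_wQ_V(w,c).
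\]
The optimal $t$-round value is $\T^t0$, and it increases to $V^*$.

G-VI builds, for each belief $c$, a slate by $k$ greedy steps on $Q_V(\cdot,c)$. If $G$ is the set of all slates obtained in this way, then $(\gT V)(c)=\max_{w\in G}Q_V(w,c)$.

\section{User Modeling Assumptions}

We use the two assumptions of \cite{DDK} and no others.

\begin{assum}\label{as:B}
There is $B>1$ such that $\sum_{\ell\in w}p(\ell|m,w)\le1/B$ for all types $m$ and slates $w$.
\end{assum}

\begin{assum}\label{as:iia}
For $\ell\in w$ and $\ell'\notin w$, $\;p(\ell|m,w\cup\ell')=p(\ell|m,w)\big(1-p(\ell'|m,w\cup\ell')\big)$.
\end{assum}

With $B$ unrestricted, the first says only that leaving is always possible. Together they force the logit model; the standard argument is in Appendix~\ref{app:missing}.

\begin{observation}\label{obs:mnl}
There are vectors $v_\ell\in\R_+^M$ such that $p(\ell|m,w)=v_\ell(m)/(1+x_w(m))$, where $x_w=\sum_{\ell\in w}v_\ell$.
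\end{observation}

The input consists of $k$ and the rational numbers $\gamma$ and $v_\ell(m)$, written in binary. Its length is $N$.

\section{Approximation of the Value Function}

We present the approximation scheme first, then its limits, and finally the sharper analysis of G-VI. Constants in $O(\cdot)$ depend only on $M$, except in exponents, where they are absolute.

\subsection{Addressing the Action Space, the State Space and the Session Length}\label{sec:main}

We first put all types on the same scale. Let
\[
u(m)=\max_w\frac{x_w(m)}{1+(1-\gamma)x_w(m)} .
\]
This is the value of always showing type $m$ its $k$ heaviest items. Types with $u(m)=0$ never choose anything and are deleted. Define
\[
p_{w,\ell}=\frac{\gamma v_\ell}{\one+x_w},\qquad
q_w=\one-\sum_{\ell\in w}p_{w,\ell}=\frac{\one+(1-\gamma)x_w}{\one+x_w},\qquad
r_w=\frac{x_w}{(\one+x_w)u}\le q_w .
\]
Let $a^\pi(m)$ be the value of $\pi$ for type $m$, divided by $u(m)$. If $\pi$ shows $w$ and continues with $\pi_\ell$ after the choice $\ell$, then $a^\pi=r_w+\sum_\ell p_{w,\ell}a^{\pi_\ell}$. As $r_w\le q_w$, induction over finite horizons gives $a^\pi\in[0,1]^M$. For $z\in\R_+^M$ put $\widehat V(z)=\sup_\pi\ip{a^\pi}{z}$. Then
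\begin{equation}\label{eq:norm}
V^\pi(c)=\ip{a^\pi}{cu},\qquad V^*(c)=\widehat V(cu),\qquad \widehat V(z)\ge\|z\|_\infty\ge\|z\|_1/M .
\end{equation}

Fix a nonempty set $S\subseteq[M]$ of types that are still considered possible. We identify $\R^S$ with the vectors vanishing outside $S$. Whenever $S$ is fixed, all vectors are restricted to it, and maxima and minima of coordinates are taken over it. Write $\osc y=\max y-\min y$, and for $y\ge0$ let
\[
\delta(y)=\frac{\osc y}{\max y},\qquad \chi(y)=\delta(y)^2\max y,\qquad \delta(0)=\chi(0)=0 .
\]
The \emph{activity} of a slate is
\[
D_S(w)=\sum_{m\in S}q_w(m)+\sum_{\ell\in w}\chi(p_{w,\ell}).
\]
It lies between $2^{-O(N)}$ and $2M$.

Let $K$ be $\lceil1/\eps\rceil$ times a sufficiently large integer depending on $M$. Put
\[
\eta=1/K,\qquad \kappa=\eta^8,\qquad Z=\{0,\kappa,2\kappa,\dots,1\}^M .
\]
The \emph{block length} $n(w,S)$ is the largest power of two not exceeding $\max\{1,\eta^6/D_S(w)\}$.

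Our algorithm, \emph{Block Value Iteration} (B-VI), maintains a set $A\subseteq Z$. Each $a\in A$ has an attached policy $\pi$ with $a^\pi\ge a$. Initially $A=\{0\}$, with the policy that shows the empty slate. Let $W(z)=\max_{a\in A}\ip az$, and let $a(z)$ be the lexicographically first maximizer. A \emph{pass} does the following for every nonempty $S$.
\begin{enumerate}
\item For every $z\in Z$ with support exactly $S$, compute the list of candidate slates of Lemma~\ref{lem:oracle}.
\item For every candidate $w$, with $n=n(w,S)$, compute the summary $F$ of $n$ rounds of $w$ and its labeling map $\psi$, as in Lemma~\ref{lem:compress}. Also compute $\rho\in\R_+^S$ that is below $r_w\sum_{j<n}(\one-q_w)^j$ by at most $\kappa$ in each coordinate.
\item For every candidate $w$ and every $z'\in Z\cap\R^S$, round the vector $\rho+\sum_{y\in F}y\,a(z'y)$ down to $Z$. Its policy shows $w$ for $n$ rounds, computes the label $y=\psi(h)$ of the observed choices $h$, and continues with the policy of $a(z'y)$.
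\end{enumerate}
At the end of the pass, the vectors not yet in $A$ are added. B-VI stops when a pass adds nothing. Given a prior $c$, it uses the policy attached to $a(cu)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:B} and \ref{as:iia} hold with any $B>1$, and let $\gamma\in(0,1]$ and $\eps\in(0,1)$. B-VI is deterministic and stops after $C_M(N/\eps)^{O(M)}$ bit operations, where $C_M$ depends only on $M$. For every prior $c$, the policy $\pi$ that it selects satisfies
\[
V^\pi(c)\ \ge\ (1-\eps)\,V^*(c).
\]
Each round of $\pi$ can be executed within the same time bound, and $\pi$ changes its slate only $O(\eps^{-8M})$ times.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $V^*\ge\T^t0\ge\T^t_{\beta\gamma}0$, the guarantee dominates \eqref{eq:old} for every $t$ once $\eps\le1/e$.

A step of G-VI is linear in $|L|$. When $B$ is bounded away from $1$, the following reduction gives B-VI the same dependence on $|L|$. It is proved in Appendix~\ref{app:missing}.

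\begin{prop}\label{prop:kernel}
Let $H=B/(B-1)$. Two scans of the catalogue reduce it to at most $k(1+8MH^3k/\eps)^M$ items with rounded weights, such that at every prior a $(1-\eps/2)$-optimal policy of the reduced instance is $(1-\eps)$-optimal in the original one.
\end{prop}

\subsection{Addressing the Dependence on the Accuracy and the Number of Types}

\begin{theorem}\label{thm:hard}
Consider the task of finding the first slate of a $(1-\eps)$-optimal policy, given an instance with $B=2$ and the uniform prior.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time $\mathrm{poly}(N,\log(1/\eps))$, even for $M=2$.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time $\mathrm{poly}(N,1/\eps)$ when $M$ is part of the input.
\item[(c)] Under the Exponential Time Hypothesis, there is an absolute $c_1>0$ such that for no even $M$ can it be done in time $O((N/\eps)^{c_1M})$.
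\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:hard}, uses a small discount factor that is part of the input.

\subsection{Addressing the Additive Loss of G-VI}

\begin{theorem}\label{thm:greedy}
Let Assumptions \ref{as:B} and \ref{as:iia} hold with $B\ge2$, and let $\gamma\in(0,1]$. For all $t\ge1$,
\[
\gT^t0\ \ge\ \beta\,\T^t_{\beta\gamma}0
\qquad\text{and}\qquad
\gT^t0\ \ge\ \frac{\beta(B-\gamma)}{B-\beta\gamma}\,\T^t0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. To compare the bounds, take the example $B=2$, $\gamma=0.75$ of \cite{DDK}. Under an additional informal assumption on the catalogue, they estimate a ratio of $0.44$ against the optimum for discount $0.47$. Theorem~\ref{thm:greedy} gives $0.63$ against that benchmark and $0.51$ against the true optimum. Theorem~\ref{thm:main} gives $1-\eps$ against the true optimum.

\section{Discussion and Conclusions}

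For a fixed number of user types, one-shot sessions have a fully polynomial approximation scheme, and the degree of the polynomial must grow linearly with the number of types under the Exponential Time Hypothesis. Our results are theoretical. We did not optimize the constant in the exponent, and G-VI remains the cheaper method. We do not know the exact approximation ratio of G-VI, or whether Theorem~\ref{thm:hard} persists at $\gamma=1$.

\appendix

\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Observation \ref{obs:mnl}}
Fix $m$, and let $p_0(w)>0$ be the probability of leaving. Summing Assumption~\ref{as:iia} over $\ell\in w$ gives $p_0(w\cup\ell')=p_0(w)(1-p(\ell'|m,w\cup\ell'))$. So adding an item does not change $p(\ell|m,w)/p_0(w)$. Call this ratio $v_\ell(m)$. The probabilities sum to one, so $p_0(w)=1/(1+x_w(m))$. \qed

\subsection{Proof of Proposition \ref{prop:kernel}}
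Let $X_m=\max_\ell v_\ell(m)$ and $\theta=\eps/(8MH^3)$. Round each $v_\ell(m)$ down to a multiple of $\theta X_m/k$. Keep at most $k$ items with each rounded vector; this does not change the optimum of the rounded instance.

For type $m$ and any slate, rounding changes the choice probabilities by at most $2\theta X_m$ in total. In both instances, one plus the value of any policy is at most $H$. So the largest change $\Gamma_m$ in the value of a policy for type $m$ obeys $\Gamma_m\le2\theta X_mH+\Gamma_m/B$. Since $u(m)\ge X_m/(1+X_m)\ge X_m/H$, we get $\Gamma_m\le2\theta H^3u(m)$. By \eqref{eq:norm}, every $V^\pi(c)$ changes by at most $\eps V^*(c)/4$. Finally, $(1-\eps/2)(1-\eps/4)-\eps/4\ge1-\eps$. \qed

\section{Additional Propositions and Lemmas}

\subsection{Model Properties}

Let $\mathcal C$ be the class of functions $z\mapsto\sup_{a\in A}\ip az$ on $\R_+^M$, where $\emptyset\ne A\subseteq[0,1]^M$. They are positively homogeneous, convex, nondecreasing and $1$-Lipschitz for $\|\cdot\|_1$. Define
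\[
P_wf(z)=\sum_{\ell\in w}f(zp_{w,\ell}),\qquad T_wf(z)=\ip{r_w}z+P_wf(z).
\]
The operator $T_w$ preserves $\mathcal C$. The finite-horizon values $V_0=0$, $V_{t+1}=\max_wT_wV_t$ increase to $\widehat V\in\mathcal C$.

An \emph{experiment} on $S$ is a finite list $E$ of vectors in $\R_+^S$ with $q(E):=\one-\sum_{y\in E}y\ge0$. Put $P_Ef(z)=\sum_{y\in E}f(zy)$. The product $EE'$ lists all $yy'$ with $y\in E$ and $y'\in E'$, so $P_{EE'}=P_EP_{E'}$. Let $\Phi(y)$ be the geometric mean of $y$ over $S$, and set
\[
D(E)=\|q(E)\|_1+\sum_{y\in E}\chi(y),\qquad d(E)=1-\sum_{y\in E}\Phi(y).
\]
Then $P_E\Phi=(1-d(E))\Phi$. A slate gives the experiment $E_w=(p_{w,\ell})_{\ell\in w}$, with $D(E_w)=D_S(w)$. The first lemma says that the activity is, up to constants, the rate at which $\Phi$ decreases.

\begin{lemma}\label{lem:basic}
(a) $d(E)\le D(E)\le4Md(E)$ and $d(EE')\le d(E)+d(E')$.

(b) $1-D(E)\le\sum_{y\in E}\max y\le M$ and $\sum_{y\in E}\osc y\le\sqrt{MD(E)}$.

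(c) If $s\in[1/4,4]^S$, then $\chi(ys)=O\big(\chi(y)+(\osc s)^2\max y\big)$.
\end{lemma}
\begin{proof}
(a) We have $d(E)=\avg q(E)+\sum_y(\avg y-\Phi(y))$, so for the first claim it suffices to show
\[
\chi(y)/(4M)\le\avg y-\Phi(y)\le\chi(y).
\]
Replacing the largest and smallest coordinates of $y$ by their geometric mean preserves $\Phi$. It lowers the average by $(\sqrt{\max y}-\sqrt{\min y})^2/|S|\ge\chi(y)/(4M)$, and the new average is still at least $\Phi(y)$. This proves the left inequality. The right one is trivial if $\min y=0$. Otherwise, Kantorovich's inequality says that the harmonic mean, and hence $\Phi(y)$, is at least $\avg y\cdot4\max y\min y/(\max y+\min y)^2$. So $\avg y-\Phi(y)\le\delta(y)^2\avg y\le\chi(y)$. The second claim holds because $1-d$ is multiplicative.

(b) The first claim follows from $\sum_yy=\one-q(E)$, and the second from Cauchy--Schwarz.

(c) Use $\osc(ys)\le4\osc y+\max y\cdot\osc s$ and $\max(ys)\ge\max y/4$.
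\end{proof}

\subsection{Smoothing}

Let $\xi$ have independent coordinates with density $Kt^{K-1}$ on $[0,1]$. We use the following property of this law.
\begin{equation}\label{eq:kernel}
\text{For $y\in(0,1]^S$, $\;y\xi$ has the law of $\xi$ given $\xi\le y$, and }\Pr[\xi\le y]\ge(\min y)^{KM}.
\end{equation}
The \emph{smoothing} of $f$ is $z\mapsto(1+\eta)\E f(z\xi)$. Since $\E\xi=\one/(1+\eta)$, smoothing fixes linear functions. It commutes with $P_w$, and hence with $T_w$. Let $U$ be the smoothing of $W$. It is homogeneous and nondecreasing, and $U\le(1+\eta)W$. Define
\[
g_w=T_wU-U,\qquad H_w=g_w+\ip{q_w}{\cdot}.
\]
The next lemma controls $H_w$ multiplicatively, so it stays useful when $H_w$ is exponentially small.

\begin{lemma}[Stability]\label{lem:stable}
$H_w\ge0$, and for $z,y\in\R_+^S$,
\[
H_w(zy)\ge\big(\max y-(KM+1)\osc y\big)H_w(z).
\]
\end{lemma}
\begin{proof}
$H_w$ is the smoothing of the homogeneous function $h=T_wW-W+\ip{q_w}\cdot$. We have $h\ge0$, because subadditivity and the Lipschitz property give
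\[
P_wW(z)\ge W(z(\one-q_w))\ge W(z)-\ip{q_w}z .
\]
The claimed inequality is trivial if $\min y=0$. Otherwise scale so that $\max y=1$, and let $\mu=\min y$. Applying \eqref{eq:kernel} to $\mu\one/y$ and using $h\ge0$ gives
\[
\E h(zy\xi)\ge\mu^{KM}\,\E h(\mu z\xi)=\mu^{KM+1}\,\E h(z\xi).
\]
Finally, $\mu^{KM+1}\ge1-(KM+1)(1-\mu)$.
\end{proof}

From now on, \emph{polynomial} means at most $C_M(N/\eps)^{O(M)}$. The smoothed function can be evaluated exactly within this budget.

\begin{lemma}\label{lem:integrate}
Let $0\in A\subseteq Z$, and let $z\geq0$ be a rational vector of polynomial bit length. The numbers $\E[\xi(m)\,a(z\xi)(m)]$ for $m$ in the support of $z$, and hence $U(z)$, are rational and computable in polynomial time.
\end{lemma}
\begin{proof}
Project to the support of $z$, of size $s$. Let $\Pi$ be the convex hull of $A$ and of $-\kappa$ times the unit vectors. It is full-dimensional, and its support function equals $W$ on the positive orthant. Triangulate $\Pi$ by inserting its points one at a time. Each simplex has vertices in $\kappa\mathbb Z^s$, hence volume at least $\kappa^s/s!$. So there are $O(\kappa^{-M})$ simplices at every stage.

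Every complete flag of faces of $\Pi$ is spanned by a flag of faces of one of these simplices. We can therefore list the $O(\kappa^{-M})$ flags of $\Pi$, and with them a barycentric subdivision of its normal fan, which has one simplicial cone per flag. Inside each cone the maximizing vertex is constant. Intersect each cone with the box $[0,z]$ and triangulate the result, a polytope with at most $3M$ facets.

It remains to integrate monomials of degree at most $KM$ over rational simplices. Map each simplex to the standard one, expand into at most $(KM+1)^M$ monomials, and use $\int\prod_it_i^{j_i}\,dt=\prod_ij_i!/(s+\sum_ij_i)!$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma~\ref{lem:compress} shows that a block can be evaluated. Lemma~\ref{lem:block} shows that if a block of $w$ barely improves $W$, then one round of $w$ improves $U$ by only a small multiple of its activity. Lemma~\ref{lem:oracle} reduces the slates that must be tested to a short list. The theorem then follows by a potential argument.

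\begin{lemma}[Summarizing a block]\label{lem:compress}
Given $w$ and $S$, let $n=n(w,S)$. One can compute in polynomial time an experiment $F$ on $S$, and a description of a map $\psi$ from sequences in $w^n$ to entries of $F$, such that:
\begin{enumerate}
\item[(i)] each entry of $F$ is at most the sum of the entries of $E_w^n$ that $\psi$ maps to it;
\item[(ii)] $P_FW(z)\ge P_w^nW(z)-O(\kappa)\|z\|_1$ for all $W\in\mathcal C$ and $z\in\R_+^S$.
\end{enumerate}
The map $\psi$ can be evaluated online in polynomial time per round.
\end{lemma}
\begin{proof}
Write $n=2^J$, so $J=O(N)$. If $J=0$, take $F=E_w$. Otherwise $nD_S(w)\le1$. Put $\theta=(\kappa/J)^2$ and $\lambda=\theta/n$. Partition $[0,1]$ using $[0,\lambda]$ and the intervals $(\lambda(1+\theta)^i,\lambda(1+\theta)^{i+1}]$, $i\ge0$. The \emph{cell} of $y\ne0$ records the interval of each coordinate of $\one-y/\max y$. The zero vector has its own cell. The number $R$ of cells is polynomial. Let $\zeta$ be the largest power of two with $RM\zeta^{1/M}\le\lambda$.

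To \emph{compress} an experiment, replace the entries in each cell by their sum, and round all coordinates down to multiples of $\zeta$. Let $E_0=E_w$, let $F_j$ be the compression of $E_j$, and let $E_{j+1}=F_j^2$. We output $F=E_J$. All lists and bit lengths are polynomial. Composing the merging maps defines $\psi$ and gives (i). To evaluate $\psi$ online, keep one pending label per level, as in a binary counter.

Merging does not increase $d$, since $\Phi$ is superadditive. Rounding increases $d$ by at most $RM\zeta^{1/M}\le\lambda$. Thus $d(E_{j+1})\le2d(E_j)+2\lambda$. With $n_j=n/2^j$, this gives $d(E_j)\le3/n_j$ and $D(E_j)=O(1/n_j)$.

Fix $j<J$. For a nonzero $y\in E_j$ let
\[
\tilde y=\max y\cdot\frac{\sum_{y'}y'}{\sum_{y'}\max y'},
\]
where the sums run over the entries in the cell of $y$; leave zero entries unchanged. Within a cell the vectors $\tilde y$ are proportional, and they have the same sum as the original vectors. So the list $\tilde E_j$ of these vectors acts on homogeneous functions exactly as the merged list does.

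The vector $\tilde y/\max y$ is a convex combination of the vectors $y'/\max y'$. Hence $\|\tilde y-y\|_\infty\le(\theta\delta(y)+\lambda)\max y$. Use $(\sqrt a-\sqrt b)^2\le|a-b|$ if $\delta(y)\ge1/2$, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ otherwise. For each $m\in S$ this yields
\[
\sum_{y\in E_j}\big(\sqrt{y(m)}-\sqrt{\tilde y(m)}\big)^2\le4\theta D(E_j)+4M\lambda=O(\theta/n_j).
\]
After adding a common outcome of mass $q(E_j)(m)$, the left side is a squared Hellinger distance between probability distributions. This quantity is subadditive over products, and the $\ell_1$ distance is at most twice its square root. So the $m$-th coordinates of $E_j^{n_j}$ and $\tilde E_j^{n_j}$ are at $\ell_1$ distance $O(\sqrt\theta)$.

Rounding removes mass at most $n_jR\zeta\le\theta$ from each coordinate of the $n_j$-th power of the merged list. As $W$ is $1$-Lipschitz,
\[
P_{E_{j+1}}^{n_{j+1}}W(z)=P_{F_j}^{n_j}W(z)\ge P_{E_j}^{n_j}W(z)-O(\sqrt\theta)\|z\|_1 .
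\]
Summing over $j<J$ proves (ii), because $J\sqrt\theta=\kappa$.
\end{proof}

We next pass from blocks to single rounds.

\begin{lemma}\label{lem:block}
Let $n=n(w,S)$, and suppose that $T_w^nW\le W+O(\kappa)\|\cdot\|_1$ on $\R_+^S$. Then $g_w(z)\le O(\eta^2)D_S(w)$ for all $z\in[0,1]^S$.
\end{lemma}
\begin{proof}
Write $D=D_S(w)$. Smoothing the hypothesis and telescoping gives
\[
\sum_{j<n}P_w^jg_w(z)=T_w^nU(z)-U(z)\le O(\kappa).
\]
If $1\le j<n$, then $nD\le\eta^6$, so $D(E_w^j)\le4M\eta^6$ by Lemma~\ref{lem:basic}(a). Lemmas \ref{lem:stable} and \ref{lem:basic}(b) then give $P_w^jH_w(z)\ge(1-\theta)H_w(z)$, with $\theta=O(K\eta^3)=O(\eta^2)$. This also holds for $j=0$.

The operator $P_w^j$ does not increase the function $\ip{q_w}\cdot$, and $\ip{q_w}z\le D$. Hence $P_w^jg_w(z)\ge(1-\theta)g_w(z)-\theta D$ for all $j<n$. It follows that $(1-\theta)g_w(z)\le\theta D+O(\kappa/n)$. Finally, $n\ge\eta^6/(2D)$ gives $\kappa/n\le2\eta^2D$.
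\end{proof}

The following lemma deals with the combinatorial action space.

\begin{lemma}[Candidate slates]\label{lem:oracle}
Given $A$ and a point $z\in Z$ with support $S$, one can compute in polynomial time a list of slates with the following property. For every slate $w$, some listed $w'$ satisfies
\[
D_S(w')=O(D_S(w)),\qquad g_{w'}(z)\ge g_w(z)-O(\eta^2)D_S(w).
\]
\end{lemma}
\begin{proof}
\emph{First part: removing the linear term.} For $y\in\R_+^S$ let
\[
b(y)=(1+\eta)\E[z\xi\,a(zy\xi)]\in[0,1]^S,\qquad b=b(\one).
\]
Then $U(zy')\ge\ip{b(y)}{y'}$, with equality for $y'=y$. We claim that $\|b(y)-b\|_\infty=O(K\delta(y))$ for $y\ne0$. This is trivial if $\min y=0$. Otherwise scale so that $\max y=1$, which does not change $b(y)$. By \eqref{eq:kernel}, $y\,b(y)$ is the expectation defining $b$, conditioned on an event of probability at least $1-KM\delta(y)$. Also $\|y\,b(y)-b(y)\|_\infty\le\delta(y)$. The claim follows.

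Put $f(y)=U(zy)-\ip by=\ip{b(y)-b}y\ge0$. Then
\begin{equation}\label{eq:split}
g_w(z)=\sum_{\ell\in w}f(p_{w,\ell})+\ip{r_w}z-\ip b{q_w}.
\end{equation}
Since $\ip{b(y)-b}\one\le0$, we have $f(y)\le\ip{b(y)-b}{y-(\max y)\one}=O(K)\chi(y)$. For a positive vector $\sigma$,
\[
f(y\sigma)\ge\ip{b(y)-b}{y\sigma}\ge(\min\sigma)f(y)-O(K)\osc y\cdot\osc\sigma .
\]
Therefore
\begin{equation}\label{eq:perturb}
f(y\sigma)\ge f(y)-O(K)\big(\|\sigma-\one\|_\infty\,\chi(y)+\osc\sigma\cdot\osc y\big).
\end{equation}

\emph{Second part: the list.} Let $\theta=\eta^3$. An \emph{anchor} $t$ is either $\one$ or one of the vectors $v_\ell$ that are positive on $S$. Given $t$, put $y_\ell=v_\ell/t$. Each item has the $2|S|+1$ nonnegative \emph{features}
\[
y_\ell(m)\quad(m\in S),\qquad y_\ell(m)-\min y_\ell\quad(m\in S),\qquad\chi(y_\ell).
\]
The \emph{signature} of a slate $w$ records, for each feature $\phi$, the maximum $\mu=\max_{\ell\in w}\phi(\ell)$ and the integer $\sum_{\ell\in w}\lceil k\phi(\ell)/(\theta\mu)\rceil$. Both are zero if $\phi$ vanishes on $w$. Slates with the same signature form a \emph{class}. Within a class, the totals of each feature agree up to a factor $1+\theta$.

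There are polynomially many signatures. Any sum of item scores can be maximized over a class by dynamic programming: discard the items exceeding a recorded maximum, and track the cardinality, the integer sums, and which maxima have been attained.

For every anchor and every nonempty class, pick a member $w_0$ and set $\hat p_\ell=\gamma v_\ell/(\one+x_{w_0})$. List a member $w'$ maximizing $\sum_{\ell\in w'}f(\hat p_\ell)$. The scores are computed by Lemma~\ref{lem:integrate}.

\emph{Third part: choosing the anchor.} Fix $w$ and let $D=D_S(w)$. We find an anchor such that, for all $w_1,w_2$ in the class of $w$, the vector $\sigma=(\one+x_{w_1})/(\one+x_{w_2})$ satisfies
\begin{equation}\label{eq:class}
\|\sigma-\one\|_\infty\le\theta,\qquad\osc\sigma=O(\theta\sqrt D),\qquad D_S(w_1)=O(D).
\end{equation}
For any anchor, the first group of features shows that $x_{w_1}$ and $x_{w_2}$ agree up to a factor $1+\theta$. This gives the first bound. It also shows that $q_{w_1}$ and $r_{w_1}$ agree with $q_w$ and $r_w$ up to a factor $1+O(\theta)$. If $D\ge1/8$, the other two bounds are immediate.

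Let $D<1/8$. Then $\gamma\ge1-D\ge7/8$ and $\sum_\ell\max p_{w,\ell}\ge1/2$. So some $\ell_0\in w$ has $p_{w,\ell_0}\ne0$ and $\delta(p_{w,\ell_0})\le\sqrt{2D}\le1/2$. Use the anchor $v_{\ell_0}$. Multiplying an anchor by a positive scalar does not change the classes, so in the analysis we may take $t=v_{\ell_0}/\max p_{w,\ell_0}$.

Put $s_i=(\one+x_{w_i})/(\gamma t)$, so that $p_{w_i,\ell}=y_\ell/s_i$. The corresponding vector for $w$ is $s=(\max p_{w,\ell_0})\one/p_{w,\ell_0}$. It lies in $[1,2]^S$ and has $\osc s=O(\sqrt D)$. Lemma~\ref{lem:basic} and Cauchy--Schwarz give
\[
\sum_{\ell\in w}\max y_\ell=O(1),\qquad\sum_{\ell\in w}\chi(y_\ell)=O(D),\qquad\sum_{\ell\in w}\osc y_\ell=O(\sqrt D).
\]
Now $\gamma(s_i-s)=\sum_{\ell\in w_i}y_\ell-\sum_{\ell\in w}y_\ell$. Subtracting $(\min y_\ell)\one$ from every term does not change the oscillation. The second group of features therefore gives $\osc(s_i-s)=O(\theta\sqrt D)$, and so $\osc s_i=O(\sqrt D)$. By the first bound in \eqref{eq:class}, $s_i\in[1/2,4]^S$ and $\|s_1-s_2\|_\infty=O(\theta)$. From $\sigma=\one+(s_1-s_2)/s_2$ we obtain
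\[
\osc\sigma=O\big(\osc(s_1-s_2)+\|s_1-s_2\|_\infty\osc s_2\big)=O(\theta\sqrt D).
\]
The features also give $\sum_{\ell\in w_1}\chi(y_\ell)=O(D)$ and $\sum_{\ell\in w_1}\max y_\ell=O(1)$. Lemma~\ref{lem:basic}(c), applied with $\one/s_1$, then yields $\sum_{\ell\in w_1}\chi(p_{w_1,\ell})=O(D)$. This proves \eqref{eq:class}.

\emph{Fourth part: comparison.} Let $w_1$ be in the class of $w$, and take $w_2=w_0$, so that $\hat p_\ell=p_{w_1,\ell}\,\sigma$. Consider the two lists $(p_{w_1,\ell})_{\ell\in w_1}$ and $(\hat p_\ell)_{\ell\in w_1}$. By \eqref{eq:class}, Lemma~\ref{lem:basic} and Cauchy--Schwarz, in each of them $\chi$ sums to $O(D)$ and $\osc$ sums to $O(\sqrt D)$. Applying \eqref{eq:perturb} with $\sigma$ and with $\one/\sigma$ gives
\[
\Big|\sum_{\ell\in w_1}f(\hat p_\ell)-\sum_{\ell\in w_1}f(p_{w_1,\ell})\Big|=O(K\theta D)=O(\eta^2D).
\]
Use this for $w_1=w$ and for the listed maximizer $w_1=w'$. The last two terms of \eqref{eq:split} differ between $w$ and $w'$ by $O(\theta D)$, because $r_w\le q_w$ and $\|q_w\|_1\le D$ on $S$. The lemma follows.
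\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Policies and running time.} By Lemma~\ref{lem:compress}(i) and induction, each vector formed in step 3 is at most $a^\pi$ for its attached policy $\pi$. In particular it lies in $[0,1]^M$. There are at most $|Z|=O(\eps^{-8M})$ passes. Each takes polynomial time by Lemmas \ref{lem:compress} and \ref{lem:oracle}. The vector $\rho$ is obtained from $(r_w/q_w)(\one-(\one-q_w)^n)$ by repeated squaring with $O(\log(n/\kappa))$ bits of precision. After each block, a policy moves to a vector added in an earlier pass, so it uses at most $|Z|$ blocks.

\emph{The final set.} Let $A$, $W$ and $U$ now refer to the last pass, which adds nothing. For each $S$, each candidate $w$ and each $z'\in Z\cap\R^S$, Lemma~\ref{lem:compress}(ii) gives
\[
W(z')\ge\ip\rho{z'}+P_FW(z')-M\kappa\ge T_w^nW(z')-O(\kappa).
\]
Both $W$ and $T_w^nW$ are homogeneous and $1$-Lipschitz, so the hypothesis of Lemma~\ref{lem:block} holds for every candidate. Combining that lemma with Lemma~\ref{lem:oracle}, we get
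\begin{equation}\label{eq:cert}
g_w(z)\le O(\eta^2)D_S(w)
\end{equation}
for \emph{every} slate $w$ and every $z\in Z$ with support $S$.

Call $z\in\R_+^S$ \emph{balanced} if $\min z\ge\eta\max z$. Let $z$ be balanced with $\max z=1$, and round it down to $z'\in Z$. Then $z'$ has support $S$, $\max(z'/z)=1$ and $\osc(z'/z)\le\eta^7$. By Lemma~\ref{lem:stable} and \eqref{eq:cert},
\[
(1-O(\eta^6))H_w(z)\le H_w(z')\le\ip{q_w}z+O(\eta^2)D_S(w).
\]
As $\ip{q_w}z\le D_S(w)$, the bound \eqref{eq:cert} holds at $z$ too. On the other hand, Lemma~\ref{lem:basic}(a) gives
\[
\Phi(z)-P_w\Phi(z)=d(E_w)\Phi(z)\ge\eta D_S(w)/(4M).
\]
By homogeneity there is thus a constant $C$, depending only on $M$, such that
\begin{equation}\label{eq:super}
T_w(U+C\eta\Phi)(z)\le(U+C\eta\Phi)(z)\qquad\text{for all slates $w$ and balanced $z\in\R_+^S$.}
\end{equation}

\emph{Comparison with the optimum.} We show by induction on $|S|$ that
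\[
\widehat V\le U+|S|(C+1)\eta\|\cdot\|_1\qquad\text{on }\R_+^S .
\]
The case $S=\emptyset$ is trivial. Otherwise put
\[
\Psi=U+C\eta\Phi+\big((|S|-1)(C+1)+1\big)\eta\|\cdot\|_1 .
\]
Suppose $z$ is not balanced. Setting its smallest coordinate to zero lowers $\widehat V$ by at most $\eta\|z\|_1$ and does not increase $U$. The induction hypothesis then gives $\widehat V(z)\le\Psi(z)$. If $z$ is balanced, then $T_w\Psi(z)\le\Psi(z)$ for every $w$, by \eqref{eq:super} and $P_w\|\cdot\|_1\le\|\cdot\|_1$.

These two facts give $V_t\le\Psi$ on $\R_+^S$ by induction on $t$. At an unbalanced point use $V_{t+1}\le\widehat V$, and at a balanced point use $V_{t+1}=\max_wT_wV_t\le\max_wT_w\Psi$. Hence $\widehat V\le\Psi$. Since $\Phi\le\|\cdot\|_1$, the induction on $|S|$ is complete.

Taking $S=[M]$ and using $U\le(1+\eta)W$ and \eqref{eq:norm}, we conclude that
\[
\widehat V(z)\le W(z)+O(\eta)\|z\|_1\le W(z)+O(\eta)\widehat V(z).
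\]
By the choice of $K$, $W\ge(1-\eps)\widehat V$. The policy attached to $a(cu)$ therefore has value at least $W(cu)\ge(1-\eps)V^*(c)$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Take a 3-CNF formula with $s$ variables and clauses in total. The textbook reduction to Subset Sum \cite{CLRS} produces $k=2s$ numbers and a target, all with $s$ decimal digits. No subset sum has a carry, and some subset sums to the target exactly when the formula is satisfiable.

Fix $d\le s$ and cut the digits into $d$ blocks of length at most $\lceil s/d\rceil$. This turns the numbers and the target $\tau$ into vectors in $\mathbb Z^d$. Add $k$ zero vectors, and then replace each vector $\alpha$ by $k\alpha-\tau$. We obtain vectors $\alpha_\ell$ with entries bounded in absolute value by $\Lambda=k10^{\lceil s/d\rceil}$. Call a set of exactly $k$ of them with sum zero a \emph{solution}. A solution exists exactly when the formula is satisfiable.

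Create $M=2d$ types $(i,\pm)$ with weights
\[
v_\ell(i,\pm)=\frac{1\pm\alpha_\ell(i)/\Lambda}{2k}.
\]
Every slate has $x_w\le\one$, so $B=2$ is valid. The average coordinate of $x_w$ is $|w|/(2k)\le1/2$. Each $x_w(m)-1/2$ is a multiple of $1/(2k\Lambda)$, and all of them vanish exactly when $w$ is a solution. On $[0,1]$, Taylor's theorem gives
\[
\frac x{1+x}\le\frac13+\frac49\Big(x-\frac12\Big)-\frac18\Big(x-\frac12\Big)^2 .
\]
So the first-round reward is $1/3$ for a solution and at most $1/3-\Gamma$ for any other slate, where $\Gamma=1/(32Mk^2\Lambda^2)$.

Set $\gamma=\eps=\Gamma$. The later rounds contribute at most $\gamma/2$. A policy that does not start with a solution thus has value at most $1/3-\Gamma/2<(1-\eps)/3$. Hence the first slate of a $(1-\eps)$-optimal policy decides satisfiability.

Taking $d=1$ proves (a), and taking $d=s$ proves (b). For fixed $d$ we have $(N/\eps)^{c_1M}\le\mathrm{poly}(s)\,10^{4c_1s}$. By \cite{IPZ}, the Exponential Time Hypothesis gives an absolute $c_0>0$ such that satisfiability cannot be decided in time $O(2^{c_0s})$. Choosing $c_1$ with $10^{4c_1}<2^{c_0}$ proves (c). \qed

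\section{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}

The additive term in \eqref{eq:old} pays for the failure of submodularity of $Q_V$. We avoid it by comparing the greedy slate directly with the optimal one.

\begin{lemma}\label{lem:greedy}
Under the hypotheses of Theorem~\ref{thm:greedy}, every iterate $V=\gT^t0$ satisfies $\gT V\ge\beta\,\T V$.
\end{lemma}
\begin{proof}
Since $B\ge2$, every slate has $x_w\le\one$. Suppose $V(c)=\max_{a\in\mathcal A}\ip ac$ for a finite $\mathcal A\subseteq[0,1]^M$. Then
\[
Q_V(w,c)=\max_{(b_\ell)}\ip c\nu,\qquad\nu=\frac{\sum_{\ell\in w}v_\ell b_\ell}{\one+x_w},\qquad b_\ell\in\one+\gamma\mathcal A\subseteq[1,2]^M,
\]
and $\nu\le\one$. The set $G$ is common to all beliefs, so $\gT V$ has the same form as $V$. By induction, all iterates have this form.

Fix $c$, and let $\nu$ be optimal for a slate $w$ with $|w|<k$. Adding $\ell\notin w$ with any vector $b\in\one+\gamma\mathcal A$, and keeping the other vectors, shows that
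\begin{equation}\label{eq:gain}
Q_V(w\cup\ell,c)-Q_V(w,c)\ge\Big\langle c,\frac{v_\ell(b-\nu)}{\one+x_w+v_\ell}\Big\rangle,\qquad b-\nu\ge b-\one\ge0 .
\end{equation}

Let $\Delta_1,\dots,\Delta_k\ge0$ be the greedy gains. Let $w$ be the greedy slate after $i<k$ steps, with optimal vectors $b_\ell$ and $\nu$. Let $w^*$ be an optimal slate, with optimal vectors $b_\ell^*$ and $\nu^*$. Let $O_i$ be the set of steps $j\le i$ at which an item of $w^*$ entered, and put $d_i=k-|O_i|$. Write $x=x_w$, $o=x_{w\cap w^*}$, $y=x_{w^*\setminus w}$, and
\[
I=\sum_{\ell\in w\cap w^*}v_\ell b_\ell,\qquad I^*=\sum_{\ell\in w\cap w^*}v_\ell b_\ell^*,\qquad Y^*=\sum_{\ell\in w^*\setminus w}v_\ell b_\ell^* .
\]
We have three inequalities:
\[
d_i\Delta_{i+1}\ge\Big\langle c,\frac{Y^*-y\nu}{\one+x+y}\Big\rangle,\qquad
0\ge\Big\langle c,\frac{I^*-I}{\one+x}\Big\rangle,\qquad
\sum_{j\in O_i}\Delta_j\ge\Big\langle c,\frac{I-o}{\one+x}\Big\rangle .
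\]
The first sums \eqref{eq:gain} over the at most $d_i$ items of $w^*\setminus w$. The second is the optimality of the vectors $b_\ell$ for $w$. The third applies \eqref{eq:gain}, with $b=b_\ell$, at the step when $\ell\in w\cap w^*$ entered.

Since $I,I^*\ge o$ and $y/(\one+x+y)\le\one/2$,
\[
\frac{I^*-I}{\one+x}+\frac12\cdot\frac{I-o}{\one+x}\ge\frac{I^*-I}{\one+x+y}.
\]
Moreover, $Y^*+I^*=\nu^*(\one+o+y)$, $\;I\le\nu(\one+x)-(x-o)$ and $\nu^*\le\one$. Hence
\[
Y^*+I^*-I-y\nu\ge(\nu^*-\nu)(\one+x+y).
\]
Adding the first two inequalities and half of the third now gives
\[
d_i\Delta_{i+1}\ge R_i:=Q_V(w^*,c)-Q_V(w,c)-\frac12\sum_{j\in O_i}\Delta_j .
\]

Let $\varphi(s)=1-e^{-s}$. We prove by induction on $r=k-i$ that $\sum_{j>i}\Delta_j\ge\varphi(r/d_i)R_i$. Write $d=d_i\ge r$, $R=R_i$ and $\Delta=\Delta_{i+1}\ge R/d$. We may assume $R>0$. For $r=1$ use $\varphi(s)\le s$. Let $r\ge2$. If no item of $w^*$ enters at step $i+1$, the sum is at least
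\[
\Delta+\varphi\big(\tfrac{r-1}d\big)(R-\Delta)\ge\big(1-(1-\tfrac1d)e^{-(r-1)/d}\big)R\ge\varphi(r/d)R .
\]
Otherwise let $s=(r-1)/(d-1)\le1$. The inequality $e^s\le1+2s$ gives $1-\frac32\varphi(s)\ge(1-s)\varphi'(s)\ge0$. The sum is then at least
\[
\Delta+\varphi(s)\big(R-\tfrac32\Delta\big)\ge\Big(\varphi(s)+\frac{1-s}d\,\varphi'(s)\Big)R\ge\varphi(r/d)R,
\]
because $\varphi$ is concave and $r/d=s+(1-s)/d$.

At $i=0$ this says that the greedy slate for $c$ has value at least $\varphi(1)Q_V(w^*,c)=\beta(\T V)(c)$. That slate belongs to $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
The first inequality follows by induction from Lemma~\ref{lem:greedy}, the monotonicity of $\T$, and the identity $\T(\beta V)=\T_{\beta\gamma}V$, which is also used in \cite{DDK}.

For the second, let $\alpha=\beta(B-\gamma)/(B-\beta\gamma)$, and suppose $\gT^{t-1}0\ge\alpha\T^{t-1}0$. Fix $c$, and let $\rho$ be the continuation probability of a slate attaining $(\T^t0)(c)$. All values are at most $1/(B-\gamma)$, so $\rho\ge(1-\gamma/B)(\T^t0)(c)$. By Lemma~\ref{lem:greedy},
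\[
(\gT^t0)(c)\ge\beta\big(\rho+\alpha((\T^t0)(c)-\rho)\big)\ge\beta\big(1-(1-\alpha)\gamma/B\big)(\T^t0)(c)=\alpha(\T^t0)(c).\qedhere
\]
\end{proof}

\end{document}
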